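# A Short Convergence Proof for Nesterov-type Acceleration with Adaptive Localized Cayley Parametrization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kume and Yamada introduced a restarted Nesterov method over the Stiefel manifold whose Cayley coordinates may change at every restart, and stated that its gradients in these coordinates tend to zero. We give a short, self-contained proof under their hypothesis: the cost is continuously differentiable, and the method is given a Lipschitz constant of the coordinate gradients that is valid for all center points. The momentum parameters are arbitrary. The proof rests on the fact that every iterate is an endpoint of an accepted gradient step in its own coordinates, so that different coordinate systems are never compared. We also prove the inversion formula for the Cayley transform, and supply the Lipschitz constant when the gradient of the cost is Lipschitz on the manifold.**

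***Index Terms*—Stiefel manifold, Cayley parametrization, Nesterov acceleration, adaptive restart, non-convex optimization**

## I. Introduction

This note concerns the following problem.

**Problem I.1.** *Given $1\le p\le N$ and a continuously differentiable $f:\mathbb R^{N\times p}\to\mathbb R$, minimize $f$ over $\mathrm{St}(p,N):=\{X\in\mathbb R^{N\times p}\mid X^{\mathrm T}X=I_p\}$.*

The Adaptive Localized Cayley Parametrization (ALCP) replaces $f$ by a function $f_S$ on a vector space, indexed by a center point $S$. Kume and Yamada [1] apply Nesterov's method [2] to $f_S$ and choose $S$ afresh at each restart. Their main theorem [1, Thm. IV.1] says that $\nabla f_{S_n}(Y_n)\to0$ along the iterates, provided that the method is given a Lipschitz constant common to the gradients $\nabla f_S$. The theorem and its supporting results are printed there without proofs, and we know of no written proof of the theorem elsewhere. The later analysis of ALCP in [3] lists gradient descent, conjugate gradient and quasi-Newton methods as its instances.

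The closest argument is that of Siegel [4, Thm. 4.1], who refined the restart rule of [5]. He sums the decreases of one fixed Euclidean function, and then passes from the extrapolated points to the iterates by Lipschitz continuity. We use both of these ideas. His theorem does not apply as it stands: it assumes non-increasing stepsizes with an Armijo condition at every extrapolated point, and his restarts leave the function unchanged.

The missing geometry can be taken from [6]. That paper provides the inversion of the transform (Prop. 2.2), a block formula for the gradient (Prop. 2.9), and a comparison of gradients at two center points (Prop. 2.10). The comparison, in turn, requires a bound on the iterates.

We shorten this route in two ways.

(i) A point produced by a restart is estimated through the step that *leaves* it, and any other iterate through the step that *reaches* it. This removes the comparison of center points and the bound on the iterates. The theorem then follows from one telescoping inequality (Sec. IV).

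(ii) The inversion is read off from one linear equation, and the Lipschitz bound from one product of three matrices. Neither needs the block inverse of $I+V$ or the block formula for the gradient (Sec. III).

The statements in Sec. III are not new. The inversion formula is [6, Prop. 2.2] (see [7] for $S=I$), and clearing the inverse in a Cayley equation is also used in [4, Sec. 4.2]. The Lipschitz bound is announced in [1, Lemma III.6] with the constant $8(L+\mu)$. To our recollection, the constant $4(L+\mu)$ and the resolvent estimates behind it appear in [6, Prop. H.1]. None of these results is assumed below.

**Notation** $\mathrm O(N):=\mathrm{St}(N,N)$, and $E$ consists of the first $p$ columns of the $N\times N$ identity $I$. We split $S\in\mathrm O(N)$ as $[S_{\rm le}\ S_{\rm ri}]$ with $S_{\rm le}=SE$, and write $X_{\rm up}:=E^{\mathrm T}X$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. Gradients refer to $\langle V,H\rangle:=\operatorname{tr}(V^{\mathrm T}H)$ (see Remark IV.3). Blocks of size $N-p$ are absent if $p=N$.

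## II. Preliminary

**Definition II.1** (Cayley parametrization [1])**.** Let $Q_{N,p}$ be the vector space of matrices

$$V=\begin{bmatrix}A&-B^{\mathrm T}\\ B&0\end{bmatrix},\qquad A=-A^{\mathrm T}\in\mathbb R^{p\times p},\quad B\in\mathbb R^{(N-p)\times p}.$$

For $S\in\mathrm O(N)$ and $X\in\mathrm{St}(p,N)$, put $K:=I_p+S_{\rm le}^{\mathrm T}X$ and $C:=S_{\rm ri}^{\mathrm T}X$. When $K$ is invertible, $\Phi_S(X)\in Q_{N,p}$ is the matrix with blocks

$$A=K^{-\mathrm T}(K^{\mathrm T}-K)K^{-1},\qquad B=-CK^{-1}.\tag{1}$$

For $V\in Q_{N,p}$, put $\Psi_S(V):=S(I-V)(I+V)^{-1}E$ and $f_S:=f\circ\Psi_S$.

Since $V$ is skew-symmetric, $\|(I\pm V)x\|^2=\|x\|^2+\|Vx\|^2$ for every vector $x$. Hence $R:=(I+V)^{-1}$ exists, $(I-V)R=2R-I$ is orthogonal, and

$$\|R\|_2\le1,\qquad \Psi_S(V)=S(2R-I)E\in\mathrm{St}(p,N).\tag{2}$$

A *center point for $X$* is a matrix $S=\operatorname{diag}(Q_1Q_2^{\mathrm T},I_{N-p})$, where $X_{\rm up}=Q_1\Sigma Q_2^{\mathrm T}$ is any singular value decomposition. For such $S$, the matrix $K=I_p+Q_2\Sigma Q_2^{\mathrm T}$ is positive definite, so $\Phi_S(X)$ is defined.

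The method [1, Algs. 1 and 2], run without a stopping rule, is as follows.

---

**Algorithm 1** Restarted Nesterov method based on ALCP

**Input:** $X_0\in\mathrm{St}(p,N)$, $c\in(0,1/2]$, $\rho\in(0,1)$, $\gamma,T,L_{\rm CP}>0$, and momentum parameters $\beta_n\in\mathbb R$.

Choose a center point $S_0$ for $X_0$. Set $Y_0=Z_0=\Phi_{S_0}(X_0)$ and $k=0$. For $n=0,1,\dots$, put $G_n:=\nabla f_{S_n}(Z_n)$ and do the following.

1. *Backtrack.* Let $\gamma_n$ be the first $t$ among $\gamma,\rho\gamma,\rho^2\gamma,\dots$ such that $t<1/L_{\rm CP}$ or
$$f_{S_n}(Z_n-tG_n)\le f_{S_n}(Y_n)-ct\|G_n\|_F^2.\tag{3}$$
Put $\widetilde Y:=Z_n-\gamma_nG_n$.

2. *Restart* if (3) fails for $t=\gamma_n$, or if both $\|\widetilde Y\|_F>T$ and $k>0$. Set $X_{n+1}=X_n$, choose a center point $S_{n+1}$ for it, and set $Y_{n+1}=Z_{n+1}=\Phi_{S_{n+1}}(X_{n+1})$ and $k=0$.

3. Otherwise *accept*. Set $S_{n+1}=S_n$, $Y_{n+1}=\widetilde Y$, $X_{n+1}=\Psi_{S_n}(\widetilde Y)$ and $Z_{n+1}=Y_{n+1}+\beta_n(Y_{n+1}-Y_n)$, and increase $k$ by one.

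---

Step 1 terminates, and it gives $\gamma_*\le\gamma_n\le\gamma$ with $\gamma_*:=\min\{\gamma,\rho/L_{\rm CP}\}$.

## III. Cayley parametrization for Stiefel manifold

The first result identifies $\Psi_S$ with the map $\Phi_S^{-1}$ of [1].

**Proposition III.1** (Inversion)**.** *Let $S\in\mathrm O(N)$, $X\in\mathrm{St}(p,N)$ and $V\in Q_{N,p}$. Then $X=\Psi_S(V)$ if and only if $K$ is invertible and $V=\Phi_S(X)$.*

*Proof.* By (2), $X=\Psi_S(V)$ means $(I+V)(S^{\mathrm T}X+E)=2E$. The blocks of $S^{\mathrm T}X+E$ are $K$ and $C$, so this equation is equivalent to

$$C=-BK,\qquad (I_p+A+B^{\mathrm T}B)K=2I_p.$$

The second equation forces $K$ to be invertible. For invertible $K$, the first is the formula for $B$ in (1). Given the first, multiplication by $K^{\mathrm T}$ turns the second into the equivalent equation

$$K^{\mathrm T}AK=2K^{\mathrm T}-(K^{\mathrm T}K+C^{\mathrm T}C).$$

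Since $X^{\mathrm T}X=I_p$, we have $K^{\mathrm T}K+C^{\mathrm T}C=K+K^{\mathrm T}$. The last display is therefore the formula for $A$ in (1). ∎

The second result supplies a valid input $L_{\rm CP}$.

**Lemma III.2** (Lipschitz constant)**.** *Suppose that $\nabla f$ is $L$-Lipschitz on $\mathrm{St}(p,N)$ in the Frobenius norm, and let $\mu:=\max_{X\in\mathrm{St}(p,N)}\|\nabla f(X)\|_2$. Then $\nabla f_S$ is $4(L+\mu)$-Lipschitz on $Q_{N,p}$ for every $S\in\mathrm O(N)$.*

*Proof.* Put $M:=S^{\mathrm T}\nabla f(\Psi_S(V))E^{\mathrm T}$, so that $\|M\|_2\le\mu$. Let primes denote values at $V'\in Q_{N,p}$, and let $d:=\|V-V'\|_F$. The identity $R-R'=R(V'-V)R'$ and (2) give

$$\|R-R'\|_F\le d,\qquad \|M-M'\|_F\le 2Ld.$$

The same identity shows that the derivative of $R$ in the direction $H\in Q_{N,p}$ is $-RHR$. Hence

$$\langle\nabla f_S(V),H\rangle=-2\langle\nabla f(\Psi_S(V)),SRHRE\rangle=-2\langle R^{\mathrm T}MR^{\mathrm T},H\rangle.$$

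Thus $\nabla f_S(V)$ is the orthogonal projection of $-2R^{\mathrm T}MR^{\mathrm T}$ onto $Q_{N,p}$. The projection does not increase norms, so changing the three factors one at a time yields

$$\|\nabla f_S(V)-\nabla f_S(V')\|_F\le2(\mu d+2Ld+\mu d).\qquad∎$$

## IV. Convergence of Nesterov acceleration based on ALCP

**Theorem IV.1** (Convergence of Alg. 1)**.** *Let $f$ be continuously differentiable, and let $L_{\rm CP}>0$ be a Lipschitz constant of $\nabla f_S$ on $Q_{N,p}$ for every center point $S$. (Under the assumption of Lemma III.2, any positive $L_{\rm CP}\ge4(L+\mu)$ qualifies, including the value $8(L+\mu)$ of [1].) Then, for any choice of the other inputs of Alg. 1,*

$$\sum_{n=0}^\infty\|\nabla f_{S_n}(Y_n)\|_F^2\le2\kappa\Big(f(X_0)-\min_{\mathrm{St}(p,N)}f\Big),\qquad \kappa:=\frac{(1+\gamma L_{\rm CP})^2}{c\gamma_*}.$$

*In particular, $\lim_{n\to\infty}\|\nabla f_{S_n}(Y_n)\|_F=0$.*

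*Proof.* By Proposition III.1, $f_{S_n}(Y_n)=f(X_n)$ for all $n$. A restart leaves $X_n$ unchanged, and an accepted iteration $n$ satisfies

$$c\gamma_*\|G_n\|_F^2\le f(X_n)-f(X_{n+1})\tag{4}$$

by (3). So $f(X_n)$ is non-increasing. The Lipschitz hypothesis gives

$$\|\nabla f_{S_n}(Z_n-tG_n)-G_n\|_F\le tL_{\rm CP}\|G_n\|_F\qquad(t\ge0).\tag{5}$$

Fix $n$. There are two cases.

*Iteration $n-1$ was accepted.* Then $S_n=S_{n-1}$ and $Y_n=Z_{n-1}-\gamma_{n-1}G_{n-1}$. By (5),

$$\|\nabla f_{S_n}(Y_n)\|_F\le(1+\gamma L_{\rm CP})\|G_{n-1}\|_F.$$

*Iteration $n-1$ was a restart, or $n=0$.* Then $Y_n=Z_n$, so $\nabla f_{S_n}(Y_n)=G_n$. Moreover, iteration $n$ is accepted, as noted in [1, Sec. IV]. Indeed, $k=0$, so only (3) has to be checked. By Step 1, we may assume $\gamma_n<1/L_{\rm CP}$. Then (5) and $c\le1/2$ give

$$f_{S_n}(Y_n)-f_{S_n}(\widetilde Y)=\int_0^{\gamma_n}\langle\nabla f_{S_n}(Z_n-tG_n),G_n\rangle\,dt\ge\gamma_n\Big(1-\frac{\gamma_nL_{\rm CP}}2\Big)\|G_n\|_F^2\ge c\gamma_n\|G_n\|_F^2.$$

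Apply (4) to iteration $n-1$ in the first case and to iteration $n$ in the second. With $X_{-1}:=X_0$, both cases give

$$\|\nabla f_{S_n}(Y_n)\|_F^2\le\kappa\big(f(X_{n-1})-f(X_{n+1})\big).$$

Sum over $n$. The right-hand side telescopes, and $f$ attains its minimum on the compact set $\mathrm{St}(p,N)$. ∎

**Remark IV.2** (On the proof)**.** The extrapolation formula and the threshold $T$ play no role. The conclusion therefore persists if $Z_{n+1}\in Q_{N,p}$ is chosen arbitrarily after an accepted iteration, or if further restarts are allowed whenever $k>0$.

**Remark IV.3** (Normalization of the gradient)**.** The closed formula displayed in [1, Sec. III] is twice the Frobenius gradient, whose formula is given in [6, Prop. 2.9]. This does not affect the proof above, but it matters for implementations.

(a) The doubled expression is the gradient for the inner product $\frac12\operatorname{tr}(V^{\mathrm T}H)$. The proof of Theorem IV.1 holds verbatim for that inner product when its norm is used in (3). Lemma III.2 then gives exactly $8(L+\mu)$.

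(b) Using the doubled gradient with the Frobenius norm in (3) amounts to running Alg. 1 with $(2c,2\gamma,L_{\rm CP}/2)$ in place of $(c,\gamma,L_{\rm CP})$. For $L_{\rm CP}=8(L+\mu)$, Theorem IV.1 covers this variant when $c\le1/4$. This includes the value $c=2^{-13}$ used in the experiments of [1].

(c) For $c>1/4$, the mixed variant in (b) can stall, so it is not a valid reading of the theorem. Take $N=p=2$, $f=-\operatorname{tr}$, $L_{\rm CP}=8$, and let $X_0$ be the rotation by a small angle $\theta\ne0$. Then $S_0=X_0$ and $Y_0=0$. The doubled gradient $G$ has $\|G\|_F^2=32\sin^2\theta$, and the step $-\gamma G$ leads to the rotation by $\theta-2\arctan(4\gamma\sin\theta)$. As $\theta\to0$, the decrease of $f$ divided by $\gamma\|G\|_F^2$ tends to $1/2-2\gamma$. Choose $\gamma<1/8$ with $1/2-2\gamma<c$. For small $\theta$, every iteration then restarts at $X_0$.
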